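# Programmatic policies of size logarithmic in the horizon: optimal control from every state of a deterministic gridworld

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how short a program can be if it must steer an agent to the target in a planar gridworld made of $k$ convex regions. Shabadi showed that a winning path of length $p$ from one entry point can be described by a program of size $O(k^4pD\log D)$, where $D$ bounds the coordinates. We construct a program with $O(k\log p)$ instructions that follows a shortest path from *every* state within $p$ moves of the target. It has no loops and keeps no memory between moves. Its text takes $O(k\log D+k\log p\cdot\log(k\log p))$ bits and can be packed into $O(k\log(pD))$ bits. The proof shows that the jumps of the value function form $O(k)$ blocks, each an affine copy of another stretch of jumps, and turns these copies into a small grammar. We also prove lower bounds. One of them shows that the factor $p$ cannot be avoided in the earlier language of subgoals.

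**Key words and phrases:** Programmatic reinforcement learning, Gridworld, Value function, Word equations

## 1 INTRODUCTION

Programmatic reinforcement learning represents policies as programs, in the hope that they will be short enough to read and verify. A concise environment need not have a concise optimal policy: Liberatore [6] gives complexity-theoretic evidence against this for succinct Markov decision processes. Positive results must therefore use the structure of the environment. Shabadi [11] obtained one for planar gridworlds cut into convex regions, by compressing a winning path into a sequence of subgoals. Shabadi, Fijalkow and Matricon [12] developed this result and showed that subgoal programs with $O(k^4)$ segments can follow a shortest path. In both papers the program is built for a single entry point, and the precision of its constants grows with the length of the path.

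These gridworlds are close to the planar hybrid systems of Asarin, Maler and Pnueli [2] and of Asarin, Schneider and Yovine [3]. From that line of work come the ideas of following affine maps from edge to edge and of using non-crossing trajectories. A separate literature compresses non-crossing curves on surfaces [1, 5, 10]. In particular, Schaefer, Sedgwick and Štefankovič [10] encode such curves by word equations. Robson and Diekert [9] solve quadratic word equations in linear time when the lengths are given in binary. Distance functions on glued polygons are studied by Löffler et al. [8], whose bound for shortest path maps is linear in the number of times a shortest path can return to a polygon.

Here we compress the whole value function. It can have $\Omega(p)$ jumps even when there are only a few regions. We show that, once moves along edges have been accounted for, the lists of jumps satisfy a quadratic system of $O(k)$ word equations labelled by affine maps. A grammar solving this system can be searched directly, and the search yields an optimal feedback policy.

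## 2 SHORTEST PATHS IN A 2D DETERMINISTIC GRIDWORLD

We use the continuous model in which the theorems of [11, 12] are stated. A square is tiled by $k$ convex polygons, one of which is the target. Each region has a convex cone of permitted directions, and a move is a straight step inside one region in a permitted direction. The cones in [11, 12] are generated by subsets of `LEFT`, `RIGHT`, `UP` and `DOWN`. We also allow other rational directions. All integers describing the instance lie in $[-D,D]$. Appendix A gives the formal definitions.

The *value* $V(x)$ of a state is the least number of moves needed to reach the target. A move $x\to y$ is *optimal* if $V(y)=V(x)-1<\infty$. A policy is *optimal up to horizon $p$* if it makes an optimal move from every $x$ with $1\le V(x)\le p$.

## 3 CONTRIBUTIONS

**Guarded programs.** Our policies are lists of instructions of two kinds:

```
r := c                             (c an integer literal)
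IF r1 < r2 THEN r := r3 op r4      (op one of +, -, *, /)
```

Registers hold exact real numbers, and division by zero returns zero. To choose a move, the agent loads its coordinates into two registers, clears the others, and runs the list once from top to bottom. The answer is read from designated registers. The program has no access to the gridworld other than through its own text. Since it has no loops, it cannot hide a long search behind a short description.

**An upper bound logarithmic in the horizon.** Our main result is the following.

**Theorem 3.1.** *For every gridworld with $k$ regions and every $p\ge2$, there is a guarded program with $O(k\log p)$ instructions that is optimal up to horizon $p$. It also returns $\min(V(x),p+1)$ on every state $x$. Its text has*
$$O\big(k\log D+k\log p\cdot\log(k\log p)\big)$$
*bits, and a fixed polynomial-time algorithm prints this text from a packed description of $O(k\log(pD))$ bits.*

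The proof occupies Appendix B. Taking $p$ to be the length of a winning path from the entry point improves the bound $O(k^4pD\log D)$ of [11, Theorem 3.1] in each parameter. The dependence on $k$ becomes nearly linear, and the dependence on both $p$ and $D$ drops exponentially. The same program also serves every other entry point of value at most $p$.

The proof in [11] takes $p$ to be the number of steps, as we do, whereas its statement counts changes of direction. By convexity a straight stretch needs at most $k$ moves. That reading therefore replaces $\log p$ by $\log(kp)$ and leaves the packed bound unchanged.

**Lower bounds.** In Appendix C we prove three complementary statements. All of them use only cardinal directions.

**Theorem 3.2.**

1. *For $5\le k\le\min(D,p)$, any encoding of guarded programs needs $\Omega(k\log D)$ bits to win from an entry point of value at most $p$ in some gridworld with at most $k$ regions.*
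2. *There are gridworlds with $k=O(1)$ and $D=O(p)$ in which every guarded program that is optimal up to horizon $p$ has $\Omega(\log p)$ instructions, however large its literals are.*
3. *There are gridworlds with $k=9$, $D=\Theta(p)$ and an entry point of value at most $p$, from which every winning subgoal program in the language of [11] has $\Omega(p\log D)$ bits.*

By (1), the packed bound is optimal when $k\le D$ and $k\le p\le D^{O(1)}$. By (2), the instruction count has the optimal dependence on $p$. By (3), a change of language is necessary: on those instances subgoal programs need $\Omega(p\log p)$ bits, while guarded programs need $O(\log p\log\log p)$.

**Future work.** Theorem 3.1 bounds the size of a policy and its number of arithmetic operations per move. The numbers in the registers can still be long, and we do not claim that the packed description can be found in time polynomial in $\log p$. We also leave open whether $k\log p$ instructions are necessary when both parameters grow. Like the theorem it improves, our result concerns the continuous model.

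## A GRIDWORLDS AND THEIR VALUE FUNCTIONS

*Definition A.1 (Gridworld).* A gridworld consists of:

1. a square tiled by $k\ge2$ closed convex polygons with nonempty, pairwise disjoint interiors, called *regions*;
2. for each region $R$, a convex cone $C_R\ni0$ generated by at most four integer vectors;
3. a target region $T$.

Corners have rational coordinates. Their numerators and denominators, and the entries of the generators, lie in $[-D,D]$, where $D\ge2$. There is a *move* $x\to y$ *in $R$* if $x,y\in R$ and $y-x\in C_R$.

A *vertex* is a corner of some region. Removing the vertices from the union of the boundaries leaves open segments, called *edges*. An edge lies in one or two regions, and any region that meets it contains it. Every vertex other than the corners of the square has degree at least three. By Euler's formula there are $O(k)$ vertices and edges, and $O(k)$ incidences between these and the regions.

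We will use three elementary facts.

* **(F1)** Two consecutive moves in the same region combine into one move, because $C_R$ is a convex cone.
* **(F2)** Each set $\{V\le n\}$ is a finite union of compact convex polygons, possibly degenerate. This follows by induction, since the states with a move in $R$ to a set $P$ form the set $R\cap((P\cap R)-C_R)$.
* **(F3)** If $x\to y$ is an optimal move in $R$, then $R\ne T$ and, by (F1), $y$ has no optimal move in $R$. So $y$ lies in $T$ or has an optimal move in another region. In both cases $y\in\partial R$.

*Example A.2 (Double spiral).* Let $n\ge3$ and take the square $[-2,2n-2]\times[0,2n]$. The two triangles
$$(-1,n),\ (-2,0),\ (-2,2n)\qquad\text{and}\qquad(1,n+1),\ (2,2),\ (2,2n)$$
allow `UP` and `DOWN`. The rest of $[-2,2]\times[0,2n]$, cut horizontally at heights $2$, $n$ and $n+1$, allows `LEFT` and `RIGHT`. The target is $[2,3]\times[1,2]$. The remainder of the square consists of $O(1)$ rectangles that allow nothing.

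The left triangle connects height $t$ to $2n-t$, and the right one connects $t$ to $2n+2-t$. The horizontal tracks at half-integer heights thus belong to one curve, which the agent cannot leave before reaching the target. Followed towards the target, the curve runs left at height $\frac12$, right at $2n-\frac12$, left at $\frac52$, and so on, and it ends by running right at height $\frac32$. Hence for $0\le j<2n$ the state $(0,j+\frac12)$ has value at most $4n$. Its optimal move goes left when $j$ is even and right when $j$ is odd.

## B POLICIES FROM A COMPRESSED VALUE FUNCTION

Fix a gridworld and a horizon $p\ge2$. We first show that moves along edges only need $O(k)$ destinations (B.1). We then split the value function according to the side from which an edge is left (B.2) and describe its jumps by $O(k)$ copied blocks (B.3). Finally we convert the blocks into a grammar (B.4) and the grammar into a program (B.5).

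### B.1 Tight moves and anchors

Let $f:e\to\mathbb N\cup\{\infty\}$ be a function on an edge. Suppose that each set $\{f\le n\}$ is a finite union of intervals closed in $e$, as is the case for $V$ by (F2). A *mark* of $f$ is a pair $(x,s)$, where $x\in e$ and $s$ is a unit vector along $e$, such that
$$f(x)\le p\qquad\text{and}\qquad f(x+\varepsilon s)>f(x)\ \text{ for all small }\varepsilon>0 .$$
A move $x\to y$ in $R$ with $x\in e$ is *tight for $s$* if, for all small $\varepsilon>0$, there is no move in $R$ from $x+\varepsilon s$ to $y$.

**Lemma B.1.** *Let $x\in e$, and let $x\to y$ be a move in $R$ that is tight for $s$, with $d=y-x\neq0$.*

1. *The vector $d$ is not parallel to $e$, and $C_R$ lies in the closed half-plane bounded by $\mathbb Rd$ that contains $s$. In particular $d$ spans one of the at most two boundary rays of $C_R$.*
2. *The triple $(R,e,s)$ determines the direction of $d$.*
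3. *Suppose that $y$ lies on an edge $e'$. Then $e'$ is neither parallel to $d$ nor collinear with $e$. Let $s'$ be the unit vector along $e'$ on the same side of $\mathbb Rd$ as $s$. Then $-s'\notin C_R$, and $(R,y,s')$ determines $(x,s)$.*

*Moreover, for fixed $R$ and $y\in R$, at most six pairs $(x,s)$ have a tight move to $y$ in $R$, including those with $x=y$.*

*Proof.* (1) If $d$ were parallel to $e$, then $d-\varepsilon s$ would be a positive multiple of $d$, contradicting tightness. Suppose that $C_R$ contains a vector $c=\alpha d-\beta s$ with $\beta>0$. Then
$$d-\varepsilon s=(1-\varepsilon\alpha/\beta)\,d+(\varepsilon/\beta)\,c\in C_R$$
for small $\varepsilon$, which again contradicts tightness.

(2) Let $d_1,d_2$ be two such vectors. Both point into $R$ across $e$, so $d_2=\alpha d_1+\beta s$ with $\alpha>0$. Part (1) for $d_1$ gives $\beta\ge0$, and part (1) for $d_2$ gives $\beta\le0$.

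(3) By (1), the line $xy$ enters the interior of $R$ at $x$ and leaves it at $y$. This gives the first assertion, and (1) also gives $-s'\notin C_R$. The argument of (2), applied to $e'$ and $s'$, shows that $(R,y,s')$ determines the direction of $d$. Then $x$ is the first point of $R$ on the directed line through $y$, and $s'$ determines $s$.

For the last statement, either $x=y$, or $x$ is the first point of $R$ on one of at most two directed lines through $y$. Each $x$ allows two choices of $s$. □

In case (3) the move can be translated slightly. There is a constant $c>0$ such that, for small $\varepsilon>0$,
$$x+\varepsilon s\ \longrightarrow\ y+c\varepsilon s' \tag{1}$$
is a move in $R$ parallel to $d$. We call it the *shifted move*.

A point $y$ is a *stop* if $V$ has a mark $(y,s')$ with $-s'\in C_R$ for some region $R\ni y$. An *anchor* is a vertex or a stop.

**Lemma B.2.** *There are $O(k)$ anchors. If $x$ lies on an edge $e$, $V(x)\le p$, and $x$ has an optimal move in $R$ along the line of $e$, then it has an optimal move in $R$ to an anchor.*

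*Proof.* Every mark $(x,s)$ of $V$ has $V(x)\ge1$, since an edge that meets $T$ lies in $T$. Choose an optimal move $x\to y$, say in $R$. It is tight for $s$, as otherwise $V(x+\varepsilon s)\le V(x)$ for arbitrarily small $\varepsilon$. By Lemma B.1, the point $y$ is a vertex for only $O(k)$ marks.

For every other mark, $y$ lies on an edge by (F3). The shifted move gives
$$V(y+c\varepsilon s')\ge V(x+\varepsilon s)-1>V(y),$$
so $(y,s')$ is a mark. Call it the successor of $(x,s)$.

The successor map is injective. Indeed, $y$ lies in two regions and has an optimal move in one of them. By (F3), $R$ must be the other one, and Lemma B.1(3) then determines $(x,s)$. Since the successor map decreases the value, the marks form $O(k)$ disjoint chains. So only $O(k)$ marks are not successors.

Now let $(y,s')$ and $R$ witness a stop. The point $y$ has no optimal move in $R$, for by (F1) the point $y+\varepsilon s'$ would reach the same destination in one move. A mark with successor $(y,s')$ would therefore move in $R$. This contradicts $-s'\in C_R$ by Lemma B.1(3). Hence $(y,s')$ is not a successor, and there are $O(k)$ stops.

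For the second claim, shorten the move so that it ends at the first point $y$ with $V(y)\le V(x)-1$. This point exists by (F2). If it is not a vertex, let $s'$ point from $y$ back to $x$. Then $(y,s')$ is a mark and $-s'\in C_R$, so $y$ is a stop. □

### B.2 One-sided value functions

In Example A.2, optimal paths cross the same edge in opposite directions at interleaved points. We now separate the two directions.

A *half-edge* is a pair $h=(e,R)$ with $e\subset\partial R$. We give it an affine coordinate $t\in(0,1)$ that increases from left to right for an observer crossing $e$ into $R$. The *sign* of a unit vector along $e$ is $+$ if it increases $t$, and $-$ otherwise. An *exit* of $R$ is a half-edge $(e',R')$ with $e'\subset\partial R$ and $R'\ne R$.

*Definition B.3.* For $h=(e,T)$ let $U_h\equiv0$. For $h=(e,R)$ with $R\ne T$ and $x\in e$, let $U_h(x)$ be one plus the minimum of the following quantities:

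* $V(a)$, where $a$ is an anchor and $x\to a$ is a move in $R$, possibly with $a=x$;
* $U_{h'}(y)$, where $h'=(e',R')$ is an exit of $R$, the edge $e'$ is not collinear with $e$, and $x\to y\in e'$ is a move in $R$.

Formally, this recursion defines the sets $\{U_h\le n\}$ by induction on $n$, and $U_h=\infty$ outside their union.

**Lemma B.4.** *Let $h=(e,R)$. Then $U_h\ge V$ on $e$, and each set $\{U_h\le n\}$ is a finite union of intervals closed in $e$. If $V(x)\le p$, and either $R=T$ or $x$ has an optimal move in $R$, then $U_h(x)=V(x)$.*

*Proof.* The case $R=T$ is immediate, so let $R\neq T$. The inequality holds because the recursion only uses legal moves.

We treat the sublevel sets by induction on $n$. The points of $e$ with a move to a given point or interval form an interval, so each sublevel set is a finite union of intervals. To see that it is closed, let $x_i\to x$ in $e$ with $U_h(x_i)\le n$. Along a subsequence, the witnessing destinations are a fixed anchor, or they lie on a fixed exit $(e',R')$ and converge to a point $y$. The limit is reachable from $x$ because $C_R$ is closed. If $y\in e'$, the induction hypothesis applies. Otherwise $y$ is a vertex, and $V(y)\le n-1$ by $V\le U_{h'}$ and (F2).

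For the equality we use induction on $V(x)$. By (F3) and Lemma B.2, some optimal move in $R$ ends at an anchor or at a point $y$ of an edge $e'$ not collinear with $e$. In the first case we are done. In the second, by (F3), the other region $R'$ at $e'$ is $T$ or contains an optimal move from $y$. So $U_{(e',R')}(y)=V(y)$, and $U_h(x)\le V(x)$. □

From now on a *mark of $h$* means a mark of $U_h$. Such a mark $(x,s)$ is a *root* if an anchor attains the minimum defining $U_h(x)$. The move to that anchor is tight, so there are $O(k)$ roots by Lemmas B.1 and B.2.

For every other mark, fix a minimizing exit $h'$ and point $y$. The move $x\to y$ is tight, and the shifted move shows as before that $(y,s')$ is a mark of $h'$. We call it the *parent* $\pi(x,s)$. It has the same sign as $(x,s)$, because $s$ and $s'$ lie on the same side of the move. Its value is smaller by one.

The exit $h'$ determines $R$, so $\pi$ is injective by Lemma B.1(3). The marks therefore form $O(k)$ chains, each ending in a root and of length at most $p$. In particular there are $O(kp)$ marks, and $O(k)$ of them have no child.

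### B.3 Blocks of marks

Order the marks of $h$ by their coordinate, putting $-$ before $+$ at the same point. Regard the point $x$ itself as lying after $(x,-)$ and before $(x,+)$. The marks then divide $e$ into nonempty intervals, which we call *gaps*. The gap *of* a mark is the one that follows it.

Let $u_h=\min(U_h,p+1)$. This is a step function with closed sublevel sets, so it is constant on each gap. Write $\operatorname{gap}(\mu)$ for its value on the gap of $\mu$.

**Lemma B.5.** *The marks that are not roots can be partitioned into $O(k)$ blocks of consecutive marks with the following properties. The map $\pi$ sends each block, in order, onto consecutive marks of one half-edge. For each mark $\mu$ that is not last in its block,*
$$\operatorname{gap}(\mu)=\min\big(p+1,\ 1+\operatorname{gap}(\pi\mu)\big).\tag{2}$$

*Proof.* *Step 1: shifted moves do not cross.* Take two distinct marks that are not roots, with moves $x\to y$ and $\tilde x\to\tilde y$ and values $v$ and $\tilde v$. Assume that they belong to the same half-edge, or that their parents do. Both moves then lie in the same region $R$, and neither starting edge is collinear with either ending edge.

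Shift the moves as in (1), by small amounts $\varepsilon$ and $\tilde\varepsilon$. The four endpoints are distinct because $\pi$ is injective. Their cyclic order on $\partial R$ does not depend on $\varepsilon$ or $\tilde\varepsilon$. So if the shifted moves meet, they meet for all small $\varepsilon,\tilde\varepsilon$.

In that case (F1) gives a move from $x+\varepsilon s$ to the end of the second shifted move. Letting $\tilde\varepsilon\to0$, we get a move from $x+\varepsilon s$ to $\tilde y$, which Definition B.3 permits. Hence, with $h$ the half-edge of the first mark,
$$v<U_h(x+\varepsilon s)\le\tilde v .$$
By symmetry $\tilde v<v$, a contradiction. The shifted moves are therefore disjoint.

*Step 2: bundles.* A *bundle* is the set of marks of a half-edge $h=(e,R)$ whose parents belong to a given exit $h'=(e',R')$. Tight moves in $R$ use at most two directions. For each direction, the parallel lines through the vertices on $\partial R$ cut $R$ into slabs, and each slab joins a single pair of edges. A shifted move lies inside such a slab. So there are $O(k)$ nonempty bundles.

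By Step 1, $\pi$ preserves the order within a bundle. The shifted moves of two members bound a quadrilateral together with $e$ and $e'$. If a mark between these members is not a root, Step 1 confines its shifted move to the quadrilateral, so it belongs to the bundle. Likewise, if a mark between their parents has a child, that child belongs to the bundle.

Cut each bundle between two successive members whenever a root lies between them, or a childless mark lies between their parents. Also cut after $\mu$ whenever the gap of $\mu$ or of $\pi\mu$ contains an anchor. Each root, childless mark or anchor causes $O(1)$ cuts. We obtain $O(k)$ blocks of consecutive marks with consecutive parents.

*Step 3: gaps.* Let $\mu$ and $\tilde\mu$ be consecutive in a block, with moves $x\to y$ and $\tilde x\to\tilde y$. If $\mu$ has sign $-$, then $x$ lies in the gap of $\mu$ and $y$ in the gap of $\pi\mu$, which gives (2). If $\tilde\mu$ has sign $+$, the same holds for $\tilde x$ and $\tilde y$.

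In the remaining case the two gaps are the open segments $(x,\tilde x)$ and $(y,\tilde y)$, and the vectors of both marks point into the first. Let $z\in(x,\tilde x)$. By Lemma B.1(1), every move from $z$ in $R$ ends strictly on the same side as $z$ of both lines $xy$ and $\tilde x\tilde y$. The only such points of $\partial R$ are those of the two gaps, and these contain no anchor. Thus only points of $(y,\tilde y)$ contribute to $U_h(z)$. At least one does, namely the point reached from $z$ in direction $y-x$. This proves (2). □

We now express the lemma as a statement about words. Split off the last mark of each block as a block of its own. Give each mark a *record* $(\sigma,t,v,w)$, where $\sigma$ is its sign, $t$ its coordinate and $v$ its value. For roots and split-off marks let $w=\operatorname{gap}(\mu)$. For all other marks let $w(\mu)=1+w(\pi\mu)$. Induction along the chains, using (2), gives
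$$\min(w(\mu),p+1)=\operatorname{gap}(\mu),\qquad 0\le w(\mu)\le 2p+1 .$$
Let $L_h$ be the word formed by the records of $h$ in order.

Let $G$ be the group of tuples $(f_-,f_+,b,c)$, where $f_\pm$ are increasing affine maps of $\mathbb R$ and $b,c\in\mathbb Z$. It acts on records by
$$(\sigma,t,v,w)\mapsto(\sigma,\ f_\sigma(t),\ v+b,\ w+c),$$
and on words letter by letter.

The records of each block are the image of the records of their parents under a single element $g\in G$. Indeed, by Lemma B.1(2), all marks of sign $\sigma$ in the block move in one direction. We let $f_\sigma$ be the projection from $e'$ to $e$ along that direction, or the identity if the sign does not occur. We take $b=1$. We take $c=1$ as well, except in a split-off block, where $c$ is the required integer, of absolute value at most $2p+1$.

### B.4 From blocks to a grammar

*Definition B.6 (Copy system).* Let a group $G$ act on an alphabet. A *copy system of size $m$* consists of at most $m$ nonempty words and at most $m$ triples $(B_i,B_i',g_i)$ such that:

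1. $B_i$ and $B_i'$ are intervals of positions of equal length, each inside one word, and the factor at $B_i$ is the image under $g_i\in G$ of the factor at $B_i'$;
2. the $B_i$ are pairwise disjoint, and so are the $B_i'$;
3. the *parent map*, which sends each $B_i$ in order onto $B_i'$, has no cycle;
4. at most $m$ positions, the *roots*, have no parent.

A *labelled grammar* is an acyclic set of rules $X\to\gamma Y$ or $X\to(\gamma Y)(\gamma'Z)$ with $\gamma,\gamma'\in G$, one for each nonterminal. Its terminals are the roots, each generating its own letter.

Without labels, the next lemma is essentially the linear bound of Robson and Diekert [9] for quadratic word equations, and we claim no novelty for that case. We give a full proof because we must also bound the cost of computing the labels.

**Lemma B.7.** *Consider a copy system of size $m$ whose words have total length at most $mp$. There is a labelled grammar with $O(m\log p)$ rules in which each word, and each factor at a $B_i'$, is generated by some symbol. All labels are obtained from the $g_i$ by $O(m\log p)$ products and inverses in total.*

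*The rules and this sequence of operations depend only on the lengths and intervals, and can be computed from them in polynomial time. Each position is derived from the root of its own parent chain.*

*Proof.* A *term* is an expression $\gamma X$, where $X$ is a variable or a root. Each variable stands for a fixed word of known positive length. An *equation* equates two nonempty products of terms, and its *weight* is its number of terms minus two. We may multiply an equation through by a label. An equation of weight one has the form $\gamma X=(\gamma'Y)(\gamma''Z)$, and its *level* is $\lceil\log_2|X|\rceil\ge1$.

A variable is *active* until it receives a rule, after which it occurs in no equation. We maintain a system of true equations with two invariants.

* **(I1)** Every variable occurs at most twice.
* **(I2)** Erase the labels and replace every root by the letter $0$. Then the only solution that assigns binary words of the prescribed lengths to the active variables is the all-zero solution.

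In every transformation below, once labels are erased, the new equations and rules imply the old equations. They also make each fresh variable a factor of a product of old symbols. Any such transformation preserves (I2). Rules will refer only to roots, active variables, and auxiliary symbols built from these, so the grammar is acyclic.

*Initial system.* Take a variable for each word, for each $B_i'$, and for each childless position. There are as many childless positions as roots. Each word has two factorizations: one into the $B_i'$ and childless positions, and one into the terms $g_iB_i'$ and roots. Express each factorization by equations of weight at most one, pairing neighbouring factors in rounds and using fresh variables for the intermediate products.

Invariant (I1) is clear. Invariant (I2) holds because each position must carry the same bit as its parent.

Round $i$ creates $O(m/2^i)$ equations, whose left sides have total length at most $2mp$. A left side of length $\ell$ has level at most $1+\log_2(2^ip)+\ell/(2^ip)$. Summing over the rounds, the total $\Phi$ of all levels is $O(m\log p)$.

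*Two routines.* An equation $\gamma X=\gamma'Y$ of weight zero is removed at constant cost. If $X=Y$, or both are roots, discard it. Otherwise give a variable among $X,Y$ the corresponding rule, and substitute at its other occurrence, if any. This changes no level.

An equation of weight $\omega\ge2$ whose terms have length at most $\ell$ can be *broken* at cost $O(\omega)$. Compare the first terms $P$ and $P'$ of its two sides.

* If $|P|=|P'|$, split off the equation $P=P'$.
* If $|P|<|P'|$, split off $P'=PZ$ with $Z$ fresh. In the original equation delete $P$ and replace $P'$ by $Z$. The other case is symmetric.

Repeating this leaves at most $\omega$ equations of weight one, all with left sides of length at most $\ell$, and some equations of weight zero.

*Main step.* Suppose that all equations have weight one, and let $j$ be the largest level. Call a term *heavy* if its length exceeds $2^{j-1}$, and *light* otherwise. Roots are light. The *main terms* of an equation are its left side and the longer term on its right, with ties broken arbitrarily. The third term is its *side term*, and it is always light.

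Join two equations of level $j$ by one link for each heavy variable they share. By (I1), the components of this multigraph are paths and cycles. Take a component with $n$ equations. After multiplying them by suitable labels, we have terms $M_0,\dots,M_n$ such that the $i$th equation has main terms $M_{i-1}$ and $M_i$. The variables of $M_1,\dots,M_{n-1}$ occur nowhere else. In a path, each of $M_0$ and $M_n$ is light or has a variable with no other occurrence. In a cycle, $M_0$ and $M_n$ have the same variable.

View $M_0,\dots,M_n$ as the successive contents of a double-ended queue. Each step pushes or pops a side term at one end. Start with $M_0$ as a single piece. A push adds one piece, and a pop cuts at most one piece in two. Making all these cuts in advance gives at most $n+1$ pieces, called *atoms*, for which we introduce fresh variables.

Replace the $n$ equations by $n+2$ equations that write $M_0$, $M_n$ and each side term as products of atoms. Each atom occurs twice, once as it enters the queue and once as it leaves or remains at the end. The total weight is therefore at most
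$$2(n+1)-(n+2)=n .$$
An atom that is pushed or popped is light. The positions of $M_0$ that are never popped form at most one atom. So there is at most one heavy atom, and it belongs to both $M_0$ and $M_n$.

The variables of $M_1,\dots,M_{n-1}$ can be expressed through the atoms with $O(n)$ rules. We use the standard representation of a double-ended queue by two stacks (see [7]). For each stacked atom, keep a symbol for the product of the atoms between it and the bottom of its stack. Then pushing an atom costs one rule, and each $M_i$ is a product of at most two symbols. To pop from an empty stack, first redistribute the atoms evenly. This cost is paid for by the difference between the stack heights, which changes by one per operation and is reset to at most one. There are $O(n)$ operations on atoms in all.

It remains to remove the heavy terms.

*Path.* If $M_0$ or $M_n$ is heavy, turn its equation into rules for its variable. A heavy atom would now be active but occur in no equation, contradicting (I2). So all remaining terms are light, and we break the equations.

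*Cycle.* Turn the equation of $M_0$ into rules, and substitute its product of atoms into the equation of $M_n$. The total weight is unchanged. If there is no heavy atom, break the equations.

Otherwise let $Z$ be the heavy atom. After exchanging sides and relabelling if necessary, the merged equation reads
$$P\,Z\,Q=P'\,(\gamma Z)\,Q',\qquad\delta:=|P'|-|P|\ge0,$$
where $P,Q,P',Q'$ are possibly empty products of light terms. If $\delta=0$, then $Z$ is unconstrained once labels are erased, contradicting (I2). Hence $0<\delta\le2^j-|Z|<2^{j-1}<|Z|$.

With fresh variables $A$ and $B$ of length $\delta$, replace the merged equation by
$$P'=PA,\qquad Q=BQ',\qquad ZB=A(\gamma Z).$$
This preserves the total weight. The last equation says that $ZB$ is a prefix of $A(\gamma A)(\gamma^2A)\cdots$. Write $|Z|=q\delta+r$ with $0\le r<\delta$, and put $\Pi_i=A(\gamma A)\cdots(\gamma^{i-1}A)$.

If $r>0$, replace the last equation, which has weight two, by
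$$A=A_1A_2,\qquad B=(\gamma^qA_2)(\gamma^{q+1}A_1),\qquad\text{where }|A_1|=r,$$
and add the rule $Z\to\Pi_q(\gamma^qA_1)$. If $r=0$, use the equation $B=\gamma^qA$ and the rule $Z\to\Pi_q$. The identities $\Pi_{2i}=\Pi_i(\gamma^i\Pi_i)$ and $\Pi_{i+1}=\Pi_i(\gamma^iA)$ produce $\Pi_q$ and $\gamma^q$ with $O(1+\log q)$ rules and group operations. All terms are now light, and we break the equations.

In every case we finish by removing the equations of weight zero.

*Cost.* The step replaces $n$ equations of level $j$ by at most $n$ equations of smaller level, so $\Phi$ drops by at least $n$. In the last case there are either fewer than $n$ new equations, or one of them has level $\lceil\log_2\delta\rceil\le j-\log_2q+1$. So $\Phi$ also drops by at least $\log_2q-1$. The number of rules and group operations used is thus at most a constant times the drop in $\Phi$, and the total is $O(m\log p)$.

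When no equation remains, (I2) shows that no variable is active, so the grammar is complete. The procedure only inspects lengths and occurrences of symbols, and it runs in polynomial time.

For the final claim, run the procedure with the trivial group on the words in which each position carries the name of the root of its chain. The rules are the same, so each position is derived from that root. □

### B.5 Programmatic representation of the policy

*Proof of Theorem 3.1.* Let $y$ be a stop, with mark $(y,s')$ of $V$. Let $h$ be the half-edge at $y$ whose region contains an optimal move from $y$. By Lemma B.4, $U_h(y)=V(y)$ and $U_h\ge V$, so $(y,s')$ is also a mark of $h$. If it is not a root, cut its block so that it forms a block by itself. There are still $O(k)$ blocks.

The nonempty words $L_h$ form a copy system of size $O(k)$ and total length $O(kp)$. We apply Lemma B.7 and build the program in three parts. Any fixed piece of loop-free arithmetic and conditional code takes $O(1)$ guarded instructions. In particular, so do a product in $G$, an inverse in $G$, and the action on a record.

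*Part 1: constants.* The program loads the following $O(k)$ integers, each of $O(\log(pD))$ bits:

* the data of the gridworld;
* the value $\min(V(a),p+1)$ of each anchor $a$;
* the entries $v$ and $w$ of each root;
* the shift $c$ of each block;
* the value of $u_h$ on the first gap of each half-edge.

It computes each $g_i$ with $O(1)$ instructions, and then all labels with $O(k\log p)$ instructions.

The positions of roots and stops may be long numbers, so the program computes them too. A root of value $n$ is obtained from its anchor, which has value $n-1$. By Lemma B.1, it is either that anchor or its projection onto an edge along a generator of the cone.

A stop of value $n$ carries a root or a block of length one. In the second case, the symbol for the parent of that block is derived by unary rules from the root of its chain, which has value at most $n$. One product per unary rule gives the composite labels for all symbols of length one. The position of the stop then follows from that of the root in $O(1)$ instructions.

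We can therefore compute all these positions in order of increasing value, treating roots before stops of the same value. Next, working upwards through the grammar, the program computes three records for each symbol: its first record, its last record, and a record with least $v$. This takes $O(1)$ instructions per rule, since a label shifts all values $v$ equally.

*Part 2: minimizing over an interval.* Given a half-edge $h$ and a nonempty interval $I$ closed in its edge, with end coordinates $\alpha\le\beta$, we want a point of $I$ minimizing $u_h$, together with the minimum.

If $I$ contains a point carrying a mark, the minimum is attained at such a point. Indeed, the set of minimizers is either all of $I$ or has a boundary point in $I$, and that point carries a mark. If $I$ contains no such point, it lies in one gap and its midpoint will do. So it suffices to find:

* the last record of $L_h$ with $t<\alpha$, if there is one;
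* a record with least $v$ among those with $\alpha\le t\le\beta$, if there is one.

Both are found by descending through the grammar. A cursor holds a symbol $X$ and a label $\gamma$ such that $\gamma X$ is a factor of $L_h$. Applying labels to the stored records gives the first, last and least records of each child.

For the first search, go right if the first record of the right child has $t<\alpha$, and left otherwise.

For the second search, go right if the left child ends before $\alpha$. Otherwise go left if the right child starts after $\beta$. If neither holds, continue with one cursor in each child. All records under the left cursor then have $t\le\beta$. At each binary rule, if the right child starts at or after $\alpha$, this cursor notes the least record of that child and goes left. Otherwise it goes right. The right cursor behaves symmetrically. At a terminal, every cursor tests the record itself.

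Each descent is written without loops. We list the symbols with every symbol before those in its rule, and guard the constant-size code for $X$ by the test that the cursor is at $X$. One minimization thus takes $O(k\log p)$ instructions.

When $I$ is the whole edge, no descent is needed. The answer is the stored least record of $L_h$, or the midpoint and the first gap value if $L_h$ is empty.

*Part 3: choosing the move.* If $x\in T$, return the value $0$. Otherwise, if $x$ is not a vertex, examine the at most two regions containing it. If $x$ is a vertex, examine one region containing it, fixed in advance so as to contain an optimal move when one exists. Each examined region $R$ supplies the following candidates:

* each anchor $a$ with a move $x\to a$ in $R$, scored by $\min(V(a),p+1)$;
* for each exit $h'=(e',R')$ with $x\notin e'$ and $I=e'\cap(x+C_R)\neq\emptyset$, a minimizer of $u_{h'}$ on $I$, scored by the minimum.

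Return a candidate of least score, together with the value $\min(p+1,1+\text{score})$. If there is no candidate, return the value $p+1$.

Every candidate $y$ is reachable in one move. By Lemma B.4 its score is at least $\min(V(y),p+1)$, and $V(y)\ge V(x)-1$. If $V(x)>p$, the program therefore returns $p+1$.

Suppose that $V(x)\le p$. By (F3) and Lemma B.2, some optimal move in an examined region ends at an anchor, or at a point $y$ of an exit $h'$ whose edge does not contain $x$. In the latter case $U_{h'}(y)=V(y)$ by (F3) and Lemma B.4. So the least score is $V(x)-1$, and the returned move is optimal.

Locating $x$, testing the anchors and computing the intervals $I$ take $O(k)$ instructions. Suppose that an interval $I$ is neither empty nor all of $e'$. Then $e'$ meets a boundary ray of $x+C_R$. This ray is not collinear with $e'$, since $x\notin e'$ would then give $I=e'$. So the ray leaves $R$ through $e'$, which can happen for at most two exits of $R$. Four copies of Part 2 therefore suffice, and the program has $O(k\log p)$ instructions.

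*Size.* Register names and symbol numbers take $O(\log(k\log p))$ bits each. Adding the literals of Part 1 gives the stated length of the text.

The packed description lists the gridworld, the integers of Part 1, the lengths of the words, the intervals $B_i$ and $B_i'$, and the edges, signs, directions and anchors attached to the blocks, roots and stops. These are $O(k)$ integers of $O(\log(kpD))$ bits. There are at most $(2D+1)^4$ possible vertices, so $\log k=O(\log D)$, and the description has $O(k\log(pD))$ bits. Lemma B.7 and the construction above produce the text from it in polynomial time. □

## C LOWER BOUNDS

We prove the three parts of Theorem 3.2 in order.

### C.1 Number of bits

Let $m=\lfloor(k-1)/4\rfloor$ and take the square $[0,D]^2$. For $1\le i\le m$, the column $[2i-2,2i-1]\times[0,D]$ allows all directions. The next column is cut into three rectangles. The middle one is a door
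$$[2i-1,2i]\times[2a_i-1,2a_i],\qquad1\le a_i\le\lfloor(D-1)/2\rfloor,$$
which allows `RIGHT`. The other two allow nothing. The target is $[2m,D]\times[0,D]$. There are $4m+1\le k$ regions, and $V(0,0)\le2m\le p$.

The trajectory of a program from $(0,0)$ to the target depends only on the program. It must cross the vertical line at abscissa $2i-\frac12$ inside the $i$th door, so it determines every integer $a_i$. Hence $\lfloor(D-1)/2\rfloor^m$ different programs are needed, and one of them has an encoding of $\Omega(k\log D)$ bits. □

### C.2 Number of instructions

We apply the usual degree argument for algebraic computation (see [4]) to Example A.2 with $n=\lfloor p/4\rfloor$. Run a program with $\ell$ instructions on the inputs $(0,t)$.

There are at most $2^\ell$ patterns of outcomes for the guards. For a fixed pattern, each computed value is a rational function of $t$ of degree at most $2^\ell$. Over all patterns, collect the nonzero numerators and denominators of these functions and of the differences tested by the guards. Together they have $2^{O(\ell)}$ real zeros. Between consecutive zeros, the pattern followed by the program is constant, and so is the sign of the abscissa it returns.

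For an optimal policy this sign alternates over the $2n$ inputs $t=j+\frac12$. Thus $n\le2^{O(\ell)}$, and $\ell=\Omega(\log p)$. □

### C.3 Subgoal programs

A subgoal program [11, Grammar 1] names target segments on the edges by writing out their rational endpoints. A step moves to the reachable point of a target segment that is closest to a preferred endpoint. With the preference `NEUTRAL`, any reachable point of the segment must be acceptable, so we may assume that an extreme one is taken.

Let $n\ge2$ and $H=n+2$. Divide $[-H,H]^2$ into nine regions:

* the triangle $(0,0),(-H,H),(-H,-H)$, which allows `DOWN`;
* the trapezoid $(1,0),(1,1),(n+1,H),(n+1,-n)$, which allows `UP`;
* the space between them above height $0$, cut in two at height $1$, which allows `LEFT`;
* the remaining space below height $0$ with abscissa at most $n+1$, cut in two at height $-n$, which allows `RIGHT`;
* the target triangle $(n+1,-n-1),(H,-n),(H,-H)$;
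* the two remaining parts of $[n+1,H]\times[-H,H]$, which allow nothing.

The entry point is $(1,0)$. Moving at height $0$ leads nowhere else, so a winning path must go up to some point $(1,z)$ with $0<z\le1$ and turn left. From then on its route is forced. If $z\le n$, one circuit takes the height $z$ to
$$f(z)=1+\lambda z,\qquad\lambda=\frac{n+1}{n}.$$
Once the height $z$ exceeds $n$, the path ends at $(n+1,-z)$. It wins exactly when this final height is $n+1$.

We have $f(z)+n=\lambda(z+n)$. A winning initial height $z^*$ therefore satisfies
$$z^*+n=(2n+1)\Big(\frac n{n+1}\Big)^j\in(n,\lambda n]$$
for some integer $j$. Exactly one $j$ meets this condition, and $j=\Theta(n)$. The entry point has value at most $p:=4j+4=\Theta(n)$, and we may take $D=n+2$. Since $n+1$ is coprime to $n(2n+1)$, the reduced denominator of $z^*$ is $(n+1)^j$.

Consider the step of a winning subgoal program that first arrives at $(1,z^*)$. It starts lower on the vertical side of the trapezoid, so all points of that side near $(1,z^*)$ are reachable. The point $(1,z^*)$ is an extreme point of the reachable part of the target segment, so it must be an endpoint of that segment. The program therefore contains $z^*$ as a written constant, which takes $\Omega(j\log n)=\Omega(p\log D)$ bits. □
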